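\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}[section]
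\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[One logarithm per piece]{Estimating gradient-sparse parameters on graphs with one logarithm per piece}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a parameter $\bt^*\in\R^p$ that is constant on $k$ connected pieces of a known graph $G$, separated by $s^*$ edges. For convex losses with restricted strong convexity and smoothness, Xu, Fan and Negahban attained the squared error $\frac{s^*}{n}\log(1+\frac{p}{s^*})$ in polynomial time on every graph. We give a polynomial-time estimator with squared error of order
\[\frac1n\Big(s^*+\log p+\sum_{\text{pieces }P}\log_+\frac{p}{s^*|P|}\Big),\]
again with a constant that does not depend on $G$. This is never of larger order than the earlier rate. It is at most of order $\frac1n(s^*+k\log\frac{p}{s^*})$, which we show is minimax optimal on the square lattice. We also lower the sparsity level at which the loss must be well conditioned from quadratic to linear in the condition number. The main tool is a covering lemma for connected sets with small boundary in an arbitrary graph. Linear and generalized linear models serve as examples.
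\end{abstract}

\maketitle

\section{Introduction}

A parameter indexed by the vertices of a graph is often constant on a few contiguous regions, such as the organs in a medical image or the affected areas of a network. The boundaries of these regions can be long even when the regions are few. We show that, on every graph, the number of regions and the size of their boundary enter the estimation error in different ways.

We work in the framework of Xu, Fan and Negahban \cite{XFN}. Let $G=(V,E)$ be a connected graph on $p\ge3$ vertices, and let $\nabla_G\bt=(\theta_i-\theta_j:(i,j)\in E)$. A convex, differentiable loss $\cL(\bt)=\cL(\bt;Z_1,\ldots,Z_n)$ is computed from $n$ observations, and the target $\bt^*$ minimizes its expectation. The \emph{pieces} of a vector $\bt$ are the connected components that remain after deleting the edges with $\theta_i\ne\theta_j$. Write $s^*=\|\nabla_G\bt^*\|_0$, and let $k\le s^*+1$ be the number of pieces of $\bt^*$.

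Under restricted strong convexity and smoothness, with subgaussian noise, the main theorem of \cite{XFN} shows that tree-projected gradient descent satisfies
\begin{equation}\label{eq:old}
\|\widehat\bt-\bt^*\|_2^2\le C\,\frac{s^*}{n}\log\Big(1+\frac p{s^*}\Big).
\end{equation}
For $s^*>p$ this is the unstructured rate $p/n$, so we assume $1\le s^*\le p$. Our main result gives a polynomial-time estimator which, with high probability, satisfies
\begin{equation}\label{eq:new}
\|\widehat\bt-\bt^*\|_2^2\le C\,\frac{K^*}{n},\qquad
K^*=s^*+\log p+\sum_{P}\log_+\frac{p}{s^*|P|}.
\end{equation}
The sum runs over the pieces of $\bt^*$, $\log_+=\max(\log,0)$, and $C$ does not depend on $G$. Since $\log p\le s^*+\log(p/s^*)$,
\begin{equation}\label{eq:Kcompare}
K^*\le 2\Big(s^*+k\log\frac p{s^*}\Big)\le 4s^*\log\frac{ep}{s^*}.
\end{equation}
Thus the logarithm is paid at most once per piece, rather than once per boundary edge. If $k\le s^*/\log p$, the rate is $s^*/n$. If every piece has at least $p/s^*$ vertices, it is $(s^*+\log p)/n$. Nothing is assumed about the degrees or geometry of $G$, the shapes of the pieces, or the heights of the jumps.

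A union bound over partitions cannot prove \eqref{eq:new}. If $G$ consists of two vertices joined by $s$ disjoint paths of equal length, then about $(p/s)^s$ partitions have two connected pieces and $s$ boundary edges. Our argument is local instead. Given an estimate $\ba$ with error at most $r$, we construct $e^{O(K^*)}$ subspaces of dimension at most $s^*$ such that $\bt^*-\ba$ lies in the convex hull of their balls of radius $O(r)$. These subspaces are generated by a dictionary of polynomial size, so they can be searched greedily. Conditional gradient steps then halve the error, and the construction is repeated.

\subsection{Related literature}\hfill

\noindent
{\bf Convex approaches:} Total-variation regularization attains rates comparable to \eqref{eq:old} on graphs with favorable spectral properties \cite{HR}, and on the line when the changepoints are well spaced \cite{GLCS}. Under a similar spacing condition, it recovers a signal on the line from $O(s^*\log^2p)$ Gaussian measurements \cite{GMS}. These bounds carry at least one logarithm per boundary edge.

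{\bf Non-convex approaches:} For direct observations, Fan and Guan \cite{FG} attain the risk $s^*\log(e|E|/s^*)$ by approximate $\ell_0$ penalization. They show that it is minimax for bounded average degree, and give a version weighted by effective resistances. Minimax rates on the line appear in \cite{GHZ}. The logarithm in these lower bounds comes from signals with many small pieces, which is consistent with \eqref{eq:new}. The work closest to ours is \cite{XFN}, which treats general losses and arbitrary condition numbers.

{\bf Structured sparsity:} In a graph of bounded degree, a vector with $s$ nonzero coordinates forming $k$ connected clusters has complexity $O(s+k\log p)$ \cite{HZM,HIS}. There $s$ is the volume of the support, and counting supports is enough. On a planar lattice, a boundary curve meets few coarse dyadic squares, so dyadic partitions and tree-structured wavelet models \cite{Don,BCDH} can give savings similar to \eqref{eq:new}. That argument depends on the geometry. For arbitrary graphs we know of no earlier bound of the form \eqref{eq:new}, even for direct observations and unlimited computation.

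{\bf Our contributions:} The new ingredients are the covering result in Lemma \ref{lem:cover} and the representation in Lemma \ref{lem:key}. They build on several existing ideas.

The exploration used to prove Lemma \ref{lem:cover} adapts the branching argument for important separators \cite{Marx,CLL} (see also \cite{ALLS}) and the path reversals of local cut algorithms \cite{FNYSY}. What we add is a partition that balances all explorations simultaneously. Coding by blocks of logarithmic size, with greedy selection by gain per unit cost, comes from \cite{HZM}. The resulting guarantee is a form of head approximation \cite{HIS}.

Restarting after sparsification, with growing sample sizes in a second phase, follows \cite{JKT}. The better dependence on the condition number is a by-product of this scheme. For coordinate sparsity, a linear dependence was obtained in \cite{AS}, and \cite{LMW} gives conditional evidence that its exponent cannot be lowered.

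\section{Dictionary conditional gradient algorithm}\label{sec:alg}

Throughout, $C,c>0$ denote absolute constants that may change from line to line, unless a dependence is stated. We fix an absolute integer constant $C_0\ge1$ large enough for Lemmas \ref{lem:size} and \ref{lem:key}. We write $\partial_GA$ for the set of edges leaving $A\subseteq V$, and $\bP_W$ for the orthogonal projection onto a subspace $W$.

The main tuning parameters are an integer $1\le S\le p$ and a number $K\ge S+\log p$. The algorithm is designed for the class
\[\Theta(S,K)=\Big\{\bt\in\R^p:\ \|\nabla_G\bt\|_0\le S,\quad \sum_{\text{pieces }P\text{ of }\bt}\log_+\frac p{S|P|}\le K\Big\}.\]
In particular, $\bt^*\in\Theta(s^*,K^*)$.

Number the vertices $1,\ldots,p$ in the order in which a depth-first search first visits them, and let $T$ be the line graph in this order. By \cite[Lemma 1]{PSST},
\begin{equation}\label{eq:dfs}
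\|\nabla_T\bt\|_0\le2\|\nabla_G\bt\|_0\quad\text{for all }\bt\in\R^p.
\end{equation}
Any other line graph satisfying \eqref{eq:dfs} may be used. A \emph{jump} of a vector is an edge of $T$ across which it changes.

The algorithm runs in stages. A stage receives a loss, a radius $r>0$, and an \emph{anchor}, meaning a vector $\ba\in\R^p$ with at most $2S$ jumps. It has two steps:
\begin{enumerate}
\item Build a dictionary from $(G,\ba,r)$, without consulting the loss.
\item Take conditional gradient steps in directions selected from this dictionary, and project the result to obtain the next anchor.
\end{enumerate}

\subsection{Covering connected sets}

Consider a finite set of \emph{marks}. Each mark $x$ is located at a vertex of $G$ and has a weight $w(x)\in(0,1]$. Let $w(A)$ be the total weight of the marks located in $A\subseteq V$.

\begin{lemma}\label{lem:cover}
Let $N$ be an upper bound for $p$, for the number of marks, and for every $1/w(x)$. In time $N^{O(1)}$ one can compute families $\cF(z,j)$ of sets of marks, for each mark $z$ and each $1\le j\le9\lceil\log_2N\rceil$, with the following properties. Each family is closed under taking subsets, and $|\cF(z,j)|\le2^{14j}$. Moreover, let $A\subseteq V$ be connected in $G$, let $X$ be a set of marks located in $A$, let $z\in X$, and put
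\[f=|\partial_GA|+w(A)+\sum_{x\in X}\Big(1+\log_2\frac1{w(x)}\Big).\]
Then at least one of the following holds:
\begin{enumerate}[(a)]
\item $X\in\cF(z,j)$ for some $j\le Cf$;
\item $X$ is a disjoint union of at most $Cf/\log N$ members of $\cF=\bigcup_{z',j}\cF(z',j)$.
\end{enumerate}
\end{lemma}

In either case, $X$ is described by $O(f)$ bits once $z$ is known. Each boundary edge of $A$ costs a constant number of bits, whatever the degrees of $G$ and the cardinality of $A$. The description uses only the list $\cF$, which has polynomial size and does not depend on $A$.

\subsection{Dictionary construction}\label{sec:dict}

A \emph{dyadic interval} of $\{1,\ldots,M\}$ is a subset of the form $\{j2^l+1,\ldots,(j+1)2^l\}$. Let $q=\lceil\log_2p\rceil$. We carry out the following for each dyadic interval $I$ of $V$.

Let $\bar a_I$ be the mean of $\ba$ on $I$, and set $\bb^I=\bar a_I\one-\ba$. For $v\in V$, let $\phi_I(v)$ be
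\begin{equation}\label{eq:phi}
\frac1{|I|}+\min\Big\{\frac{S(b^I_v)^2}{r^2},\,4S\Big\}
\end{equation}
rounded up to a multiple of $2^{-q}$. Give $2^q\phi_I(v)$ \emph{tokens} to $v$, and line up all tokens in the order of their vertices.

For $0\le i\le q$, a mark of \emph{level} $i$ is a dyadic interval of $2^{q-i}$ tokens. It has weight $4^{-i}$ and is located at the vertex owning its first token. The vertices of $I$ own at least $2^q$ consecutive tokens, so we may fix a mark $z_I$ of level $1$ located in $I$. Apply Lemma \ref{lem:cover} with $N=20p^3$, and call the resulting families $\cF_I(z,j)$ and $\cF_I$.

For a set $Y$ of marks, let $\chi_Y\in[0,1]^p$ record the fraction of each vertex's tokens covered by $Y$. When $1\le|Y|\le80S$, we assign to $Y$ the \emph{code lengths}
\begin{equation}\label{eq:codelength}
\ell=j+\log_+\frac p{S|I|}\quad\text{if }Y\in\cF_I(z_I,j),\qquad\qquad \ell=\log p\quad\text{if }Y\in\cF_I.
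\end{equation}
For each such assignment we add to the dictionary the vector $\chi_Y$ and the entrywise product $\bb^I\odot\chi_Y$, each scaled to unit length and omitted if zero. We call these vectors \emph{atoms}, and give them the cost
\[\cost(\bd)=\frac{|Y|}S+\frac\ell K.\]
The same vector may be listed several times with different costs.

Given $\bg\in\R^p$, start from $W=\{0\}$ and repeatedly enlarge $W$ by an atom $\bd$ maximizing
\begin{equation}\label{eq:greedy}
|\langle\bg-\bP_W\bg,\bd\rangle|\big/\sqrt{\cost(\bd)}.
\end{equation}
Stop once the selected atoms have total cost at least $1$, or when the maximum is zero. Denote the final subspace by $W(\bg)$, and let $\cW(\ba,r)=\{W(\bg):\bg\in\R^p\}$.

\begin{lemma}\label{lem:size}
The dictionary and each $W(\bg)$ are computable in $p^{O(1)}$ arithmetic operations. The family $\cW(\ba,r)$ has at most $e^{C_0K}$ members. Each member has dimension at most $S$, and the jumps of its vectors are confined to a common set of at most $C_0S$ edges.
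\end{lemma}

\subsection{Gradient steps and total complexity}

A stage with loss $\cL$ sets $\bu_0=\ba$ and performs $m$ steps of the Frank--Wolfe type \cite{FW}. For $j=1,\ldots,m$, with $\bg=\nabla\cL(\bu_{j-1})$ and $W=W(\bg)$, it computes
\begin{equation}\label{eq:fw}
\bv_j=\ba-C_0r\,\frac{\bP_W\bg}{\|\bP_W\bg\|_2},\qquad
\bu_j=\bu_{j-1}+\frac2{j+1}(\bv_j-\bu_{j-1}).
\end{equation}
We take $\bv_j=\ba$ if $\bP_W\bg=0$. The output $\ba^+$ is a vector closest to $\bu_m$ among those with at most $2S$ jumps. Dynamic programming finds it exactly in $O(p^2S)$ operations \cite{AL}.

Starting from $\bt_0=0$, let $\bt_t$ be the output of a stage with anchor $\bt_{t-1}$, radius $r_{t-1}$ and loss $\cL_t$. The losses may coincide, or may use different parts of the sample. In total, $\tau$ stages need $\tau m$ gradient evaluations and $\tau m\,p^{O(1)}$ further operations.

\section{Main theorem}

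Our conditions on the loss involve only the region that a stage can visit. Let $\cH(\ba,r)$ be the union of the unit balls of the subspaces in $\cW(\ba,r)$. Let $\cB(\ba,r)$ be the set of convex combinations of at most $m$ points of $\ba+C_0r\,\cH(\ba,r)$. Write
\[\cE(\bu',\bu)=\cL(\bu')-\cL(\bu)-\langle\nabla\cL(\bu),\bu'-\bu\rangle.\]

\begin{definition}[Local RSC and RSS]\label{def:rsc}
The loss $\cL$ satisfies local restricted strong convexity (RSC) and smoothness (RSS) at $(\ba,r)$, with constants $0<\alpha\le L$, if for all $\bu,\bv\in\cB(\ba,r)$ and $\gamma\in[0,1]$,
\begin{align}
\cE(\bu,\bt^*)&\ge\tfrac\alpha2\|\bu-\bt^*\|_2^2\quad\text{whenever }\|\bu-\bt^*\|_2\ge r/4,\label{eq:rsc}\\
\cE(\bu+\gamma(\bv-\bu),\bu)&\le 2LC_0^2\gamma^2r^2.\label{eq:rss}
\end{align}
\end{definition}

\begin{definition}[Local gradient bound]\label{def:gb}
The loss $\cL$ has the local gradient bound $\Phi$ at $(\ba,r)$ if $\|\bP_W\nabla\cL(\bt^*)\|_2\le\Phi$ for every $W\in\cW(\ba,r)$.
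\end{definition}

The next lemma shows the size of $\Phi$ under subgaussian noise. The corresponding bound in \cite[Lemma 3.4]{XFN} has $S\log(1+p/S)$ in place of $K$. We call $\xi$ \emph{$\varsigma^2$-subgaussian} if $\mathbb P(|\xi|>t)\le2e^{-t^2/(2\varsigma^2)}$ for all $t>0$.

\begin{lemma}\label{lem:noise}
Fix $(\ba,r)$ and $\zeta\ge0$. Suppose $\bz^\top\nabla\cL(\bt^*)$ is $\sigma^2/n$-subgaussian for every $\bz\in\cH(\ba,r)$. Then with probability at least $1-e^{-\zeta}$, the loss has the local gradient bound
\[\Phi=C\sigma\sqrt{(K+\zeta)/n}.\]
\end{lemma}

Our main result is deterministic.

\begin{theorem}\label{thm:main}
Let $G$ be any connected graph, let $\bt^*\in\Theta(S,K)$, and set
\[m=\lceil512\,C_0^2L/\alpha\rceil,\qquad\Lambda=128\,C_0\Phi/\alpha.\]
\begin{enumerate}[(a)]
\item Let $\ba$ be an anchor and $r\ge\max(\|\ba-\bt^*\|_2,\Lambda)$. Suppose that at $(\ba,r)$ the convex loss $\cL$ satisfies local RSC and RSS with constants $\alpha,L$ and has the local gradient bound $\Phi$. Then the output of the stage satisfies $\|\ba^+-\bt^*\|_2\le r/2$.
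\item Let $r_0\ge\max(\|\bt^*\|_2,\Lambda)$ and $r_t=\max(2^{-t}r_0,\Lambda)$. If $\cL_t$ has these properties at $(\bt_{t-1},r_{t-1})$ for each $t\le\tau$, then
\[\|\bt_\tau-\bt^*\|_2\le\max\big(2^{-\tau}r_0,\ \Lambda\big).\]
\end{enumerate}
\end{theorem}

With $(S,K)=(s^*,K^*)$, Lemma \ref{lem:noise} makes $\Lambda^2$ of order $\sigma^2K^*/(\alpha^2n)$. That lemma needs the anchor to be independent of the loss. Section \ref{sec:examples} arranges this by splitting the sample, at the cost of a constant factor in the error.

The theorem also gives an improvement under the hypotheses of \cite{XFN}, with no sample splitting. We recall these hypotheses for the fixed line graph $T$. Consider all sums of two subspaces, each consisting of the vectors whose jumps lie in a given set of at most $S'$ edges. The conditions cRSC and cRSS at level $S'$ require
\[\tfrac\alpha2\|\bu'-\bu\|_2^2\le\cE(\bu',\bu)\le\tfrac L2\|\bu'-\bu\|_2^2\]
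on each such sum. The cPGB $\Phi(S')$ bounds the norm of the projection of $\nabla\cL(\bt^*)$ onto each such sum.

\begin{corollary}\label{cor:global}
Let $\kappa=L/\alpha$. Suppose $\cL$ satisfies cRSC and cRSS at level $C\kappa s^*$, and has the cPGB $\Phi(C_0s^*)$. Take $S=s^*$, $K=4s^*\log(ep/s^*)$, $\cL_t=\cL$, and $m,r_t$ as in Theorem \ref{thm:main} with $\Phi=\Phi(C_0s^*)$. Then
\[\|\bt_\tau-\bt^*\|_2\le\max\big(2^{-\tau}r_0,\ 128\,C_0\Phi(C_0s^*)/\alpha\big).\]
\end{corollary}

For comparison, when $\kappa\ge2$, the contraction condition of \cite[Theorem 3.5]{XFN} forces a level $S'\ge2\kappa^2s^*$. The statistical term in that theorem is at least $4\kappa\Phi(S')/\alpha$.

\subsection{Proof overview}

Theorem \ref{thm:main} rests on the following property of the dictionary.

\begin{lemma}\label{lem:key}
Let $\bt\in\Theta(S,K)$ and $\|\bt-\ba\|_2\le r$. Then $\bt-\ba$ has an expansion in atoms
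\begin{equation}\label{eq:rep}
\bt-\ba=\sum_{\bd}\xi_{\bd}\,\bd\qquad\text{with}\qquad\sum_{\bd}\sqrt{\cost(\bd)}\,|\xi_{\bd}|\le Cr.
\end{equation}
Consequently, for every $\bg\in\R^p$,
\begin{equation}\label{eq:head}
|\langle\bg,\bt-\ba\rangle|\le C_0r\,\|\bP_{W(\bg)}\bg\|_2.
\end{equation}
\end{lemma}

To prove it, we choose inside each piece $P$ a long interval $I$ on which $\ba$ is accurate. On $P$, the error $\bt-\ba$ equals $\bb^I$ plus a small constant. The tokens defined by \eqref{eq:phi} therefore give each part of $P$ a resolution suited to the size of the error there. We split the tokens of $P$ into marks and apply Lemma \ref{lem:cover} at each level. The cost of level $i$ grows linearly in $i$, while its squared norm decays like $2^{-i}$, so the levels can be summed.

By \eqref{eq:head}, the point $\bv_j$ in \eqref{eq:fw} does at least as well as $\bt^*$ for the linearized loss. After $O(L/\alpha)$ steps, $\cL(\bu_m)$ exceeds $\cL(\bt^*)$ by at most a small multiple of $\alpha r^2$. Local RSC then gives $\|\bu_m-\bt^*\|_2\le r/4$, and the final projection at most doubles this distance.

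\section{Examples}\label{sec:examples}

\subsection{Gradient-sparse linear and generalized linear models}

Let $Z_i=(\bx_i,y_i)$ be independent, and consider
\[\cL(\bt)=\frac1n\sum_{i=1}^n\big(\psi(\bx_i^\top\bt)-y_i\bx_i^\top\bt\big),\qquad e_i=y_i-\psi'(\bx_i^\top\bt^*).\]
Suppose $\E\,\bx_i\bx_i^\top=\bS$ has eigenvalues in $[\lambda_p,\lambda_1]$ with $\lambda_p>0$. For positive constants $D,\sigma,\alpha_\psi,L_\psi$, and all $\bz\in\R^p$ and $t,t'\in\R$, assume
\begin{gather}
\|\bx_i^\top\bz\|_{\psi_2}^2\le D\,\bz^\top\bS\bz,\qquad \E[e^{te_i}\mid\bx_i]\le e^{\sigma^2t^2/2},\label{eq:design}\\
\tfrac{\alpha_\psi}2(t'-t)^2\le\psi(t')-\psi(t)-\psi'(t)(t'-t)\le\tfrac{L_\psi}2(t'-t)^2.\label{eq:link}
\end{gather}
Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

Least squares in the linear model corresponds to $\psi(t)=t^2/2$ and $\alpha_\psi=L_\psi=1$. In a generalized linear model with cumulant function $\psi$ and dispersion $\varphi$, condition \eqref{eq:link} is the curvature assumption of \cite{XFN}. It already implies the noise condition with $\sigma^2=L_\psi\varphi$. Indeed, for $\eta=\bx_i^\top\bt^*$,
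\[\log\E[e^{te_i}\mid\bx_i]=\big(\psi(\eta+\varphi t)-\psi(\eta)-\varphi t\psi'(\eta)\big)/\varphi\le L_\psi\varphi t^2/2.\]
Define
\[\alpha=\frac{\alpha_\psi\lambda_p}4,\qquad L=4L_\psi\lambda_1,\qquad\kappa_\Sigma=\frac{\lambda_1}{\lambda_p},\qquad\bar r=\frac\sigma{\alpha_\psi\sqrt{\lambda_p}},\qquad\bar K=S\log\frac{ep}S.\]

\begin{proposition}\label{prop:design}
Assume \eqref{eq:design}, \eqref{eq:link} and $\bt^*\in\Theta(S,K)$, and let $\zeta\ge0$. The following hold for a constant $C$ depending only on $D$.
\begin{enumerate}[(a)]
\item Fix an anchor $\ba$ and a radius $r\ge\|\ba-\bt^*\|_2$. If $n\ge C\kappa_\Sigma(K+\zeta)\max(1,\bar r^2/r^2)$, then with probability at least $1-e^{-\zeta}$, the hypotheses of Theorem \ref{thm:main}(a) hold with $\Phi=\alpha r/(128C_0)$.
\item If $n\ge C\kappa_\Sigma(\bar K+\zeta)$, then with probability at least $1-e^{-\zeta}$, they hold simultaneously for all such pairs $(\ba,r)$ with $r\ge\bar r$.
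\end{enumerate}
\end{proposition}

We use half of the sample to bring the error down to $\bar r$. We divide the other half into batches of geometrically increasing size, one for each remaining stage. This yields \eqref{eq:new}.

\begin{corollary}\label{cor:rate}
Assume \eqref{eq:design}, \eqref{eq:link} and $\bt^*\in\Theta(S,K)$ with $K\le4\bar K$. By \eqref{eq:Kcompare}, one may take $(S,K)=(s^*,K^*)$. Suppose $\|\bt^*\|_2\le2^{\tau_0}\bar r$ for a given integer $\tau_0\ge0$, and fix $\nu\ge1$. There are constants $C_1,C_2$ depending only on $D$ and $\nu$ such that, if
\[n\ge C_1\kappa_\Sigma\min\big\{\bar K,\ K\log\log(3p)\big\},\]
then an estimator computable in time polynomial in $n,p,L/\alpha,\tau_0$ satisfies
\[\|\widehat\bt-\bt^*\|_2^2\le C_2\,\frac{\sigma^2\lambda_1}{\alpha_\psi^2\lambda_p^2}\cdot\frac Kn\]
with probability at least $1-(\tau_0+1)e^{-\nu K}\ge1-(\tau_0+1)p^{-\nu}$.
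\end{corollary}

For the linear model, \cite[Corollary 4.2]{XFN} states the error $\frac{\sigma^2\lambda_1^3}{\lambda_p^4}\frac{s^*}n\log(1+\frac p{s^*})$ when $n\gtrsim\kappa_\Sigma^2s^*\log(1+\frac p{s^*})$. Besides the logarithm, Corollary \ref{cor:rate} saves a factor $\kappa_\Sigma^2$ in the error and a factor $\kappa_\Sigma$ in the sample size.

\subsection{A matching lower bound}

Neither term of $s^*+k\log(p/s^*)$ can be reduced in a bound that holds for all graphs.

\begin{proposition}\label{prop:lower}
Let $G$ be the $\sqrt p\times\sqrt p$ lattice, and let $y_i=\bx_i^\top\bt^*+e_i$ with independent $\bx_i\sim\mathcal N(0,\mathbf I)$ and $e_i\sim\mathcal N(0,\sigma^2)$. Suppose $k\ge2$ and $Ck\le S\le p$. For every estimator there is a $\bt^*$, with at most $k$ pieces and $\|\nabla_G\bt^*\|_0\le S$, such that with probability at least $1/2$,
\[\|\widehat\bt-\bt^*\|_2^2\ge c\,\frac{\sigma^2}n\Big(S+k\log\frac pS\Big).\]
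\end{proposition}

\section{Discussion}

The logarithm in the rate for gradient-sparse estimation is the cost of locating small pieces. Once a piece has been located, each of its boundary edges costs only a constant. This holds on every graph and can be achieved in polynomial time.

The exponent in our running time is large, and we have not tried to optimize it. The algorithm is not proposed as a practical substitute for that of \cite{XFN}. It also takes $S$, $K$ and the model constants as inputs. A fast version that adapts to these quantities would be of interest. We do not know whether the factor $\log\log p$ in the sample size requirement of Corollary \ref{cor:rate} can be removed.

\appendix

\section{Proof of Lemma \ref{lem:cover}}

We first pass to a graph $H$ of maximum degree $3$. Replace each vertex $v$ by a group of \emph{nodes}, one for each edge of $G$ at $v$ and one for each mark located at $v$. Join all nodes in a line, with the groups in the order of $T$. For each edge of $G$, also join its two nodes if they are not yet adjacent.

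By \eqref{eq:dfs}, a connected set $A$ of $G$ becomes a connected set of $H$ with at most $3|\partial_GA|$ boundary edges. It therefore suffices to prove the lemma for connected sets $A$ of $H$, with $b=|\partial_HA|$ in place of $|\partial_GA|$. We identify each mark with its node. Let $\Pi$ be a partition of the line into intervals, called \emph{blocks}, which will be chosen in Section \ref{sec:balance}.

\subsection{Exploration from a mark}

We describe a procedure that starts at a mark $x$ and asks whether certain nodes belong to an unknown set. Its state consists of:
\begin{itemize}
\item a \emph{territory} $U$, which is a union of blocks;
\item a set of edges that have been given a direction, some of which are \emph{frozen};
\item a multiset of \emph{sources} and a set of \emph{sinks}.
\end{itemize}
Initially $U$ is the block of $x$, and there are no directed edges, sources or sinks.

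A step from $u$ to $v$ along an edge is \emph{open} if the edge is neither frozen nor directed from $u$ to $v$. Let $R\subseteq U$ be the set of nodes from which no open path reaches the complement of $U$. Every unfrozen edge between $R$ and its complement is then directed out of $R$. All ties below are broken by a fixed rule that depends only on the state.

If $x\notin R$, the procedure queries $v=x$, and only the answer ``yes'' is allowed. If $x\in R$, it picks an unfrozen edge $uv$ with $u\in R$ and $v\notin R$, and queries $v$. If there is no such edge, it halts. The answers are processed as follows.
\begin{description}
\item[Yes] Take a simple open path from $v$ to a node $y\notin U$, with all other nodes in $U$. Direct its undirected edges forward, and remove the direction from those that pointed backward. Add a source at $v$ and a sink at $y$, and add the block of $y$ to $U$. We call $y$ the \emph{entry node}.
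\item[No] Follow unfrozen directed edges from $v$, without repeating an edge, until a sink is reached (possibly $v$ itself). Remove the directions of these edges and delete that sink. Freeze $uv$, which keeps its direction.
\end{description}

We check by induction that the procedure is well defined, that $R$ never shrinks, and that at every node
\begin{equation}\label{eq:flow}
\#\{\text{directed edges out}\}-\#\{\text{unfrozen directed edges in}\}=\#\text{sources}-\#\text{sinks}.
\end{equation}
Since $R$ has not shrunk, all frozen edges have their tails in $R$. No unfrozen directed edge enters $R$ from outside, so the walk in a ``no'' step stays outside $R$. By \eqref{eq:flow}, this walk, viewed as starting with $uv$, can be continued at every node that is not a sink. It therefore reaches a sink.

Both operations preserve \eqref{eq:flow}. The path in a ``yes'' step also avoids $R$, because each of its nodes reaches the complement of $U$. Hence neither operation creates an open step out of $R$, and $R$ does not shrink. This completes the induction. Note also that directed edges have both ends in $U$. In particular the queried node lies in $U$, so the entry node has a neighbor in the previous territory.

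Now let $A\ni x$ be connected, and suppose each query ``is $v\in A$?'' is answered truthfully. Define the \emph{charge}
\[\ch(U)=\#\{\text{blocks in }U\text{ that meet }A\}+\#\{\text{edges of }\partial_HA\text{ with both ends in }U\}.\]

\begin{lemma}\label{lem:explore}
At all times, the number of answers given is at most $2\ch(U)$. If the procedure halts, then $A\subseteq U$.
\end{lemma}

\begin{proof}
All sources lie in $A$, and every frozen edge has its head outside $A$. Sum \eqref{eq:flow} over $A$. The number of sources is then at most the number of sinks in $A$ plus the number of directed edges leaving $A$. Sinks lie in distinct blocks of $U$, so the number of ``yes'' answers is at most $\ch(U)$. Each ``no'' deletes a sink created by a ``yes'', which proves the first claim.

On halting, $x\in R$ and all edges between $R$ and its complement are frozen. No frozen edge lies inside $A$. Since $A$ is connected, $A\subseteq R\subseteq U$.
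\end{proof}

\subsection{A balanced partition}\label{sec:balance}

Let $\beta=\lceil\log_2N\rceil$. A \emph{history} $\omega$ consists of a starting mark $x$ and an allowed sequence of $|\omega|\le\beta$ answers, truthful or not. There are $O(N^2)$ histories. Give $\omega$ the weight $w(x)2^{-7|\omega|}$. Its proper extensions then have total weight at most $\delta=1/63$ times its own.

An empty history \emph{deposits} its weight at its starting mark. A history ending in ``yes'' deposits its weight at its last entry node. Let $\mu=\mu_\Pi$ be the resulting measure on nodes.

If the territory of a history contains a block $B$, then the history equals or extends one that deposits in $B$. Hence
\begin{equation}\label{eq:load}
\text{the histories whose territory contains $B$ have total weight at most }(1+\delta)\mu(B).
\end{equation}
Likewise, the histories whose territory contained $B$ before the last answer have total weight at most $\delta\mu(B)$. Write $B\sim A$ if $B$ contains a node of $A$ or a neighbor of one. Since an entry node has a neighbor in the previous territory, every set $A$ of nodes satisfies
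\begin{equation}\label{eq:mass}
\mu(A)\le w(A)+\delta\sum_{B\sim A}\mu(B).
\end{equation}

The measure depends on the partition through the explorations. We need a partition that is balanced for its own measure.

\begin{lemma}\label{lem:balance}
In time $N^{O(1)}$ one can find $\Pi$ such that $\mu_\Pi(B)\le4$ for every block, and $\mu_\Pi(B)+\mu_\Pi(B')\ge1$ for consecutive blocks. For this partition, every set $A$ of nodes satisfies
\[n_A:=\#\{B:B\sim A\}\le3\big(|\partial_HA|+w(A)+1\big).\]
\end{lemma}

\begin{proof}
Suppose $\Pi'$ differs from $\Pi$ only inside an interval $J$ that is a union of blocks of both. Take a history for $\Pi'$. If no proper prefix has territory meeting $J$, it is also a history for $\Pi$, with the same deposit. Otherwise, its shortest prefix with territory meeting $J$ is a history for both partitions and deposits in $J$. Therefore
\begin{equation}\label{eq:stable}
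\mu_{\Pi'}\le\mu_\Pi+\mu'\quad\text{for a nonnegative measure $\mu'$ of total mass at most }\delta\mu_\Pi(J).
\end{equation}

Start with a single block, and track the potential
\[\Psi(\Pi)=|\Pi|+\sum_{B\in\Pi}\mu_\Pi(B)^2,\]
which is initially $O(N^2)$. Let $M$ be the largest mass of a block.

If $M>4$, then by \eqref{eq:mass} every node has mass at most $1+4\delta M\le M/3$. We can thus split a heaviest block into two intervals whose current masses lie in $[M/3,2M/3]$. By \eqref{eq:stable}, after $\mu$ is recomputed, $\Psi$ has changed by at most
\[1-\tfrac49M^2+2\delta M^2+\delta^2M^2<-1.\]
If $M\le4$ and two consecutive blocks have total mass below $1$, merge them. By \eqref{eq:stable}, $\Psi$ changes by at most
\[-1+\tfrac12+8\delta+\delta^2<-\tfrac14.\]
After $O(N^2)$ operations neither case applies, and $\Pi$ has the stated properties.

Let $b=|\partial_HA|$. Blocks are connected, so a block $B\sim A$ not contained in $A$ contains the outer end of an edge of $\partial_HA$. There are at most $b$ such blocks. The blocks contained in $A$ form at most $b+1$ runs of consecutive blocks. Pairing neighbors within each run shows that they number at most $2\mu(A)+b+1$. With \eqref{eq:mass}, this gives
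\[n_A\le2b+1+2w(A)+8\delta n_A,\]
and the bound follows.
\end{proof}

\subsection{The families and the cover}

Fix the partition of Lemma \ref{lem:balance}. The \emph{price} of a history starting at $x$ is
\[\pi(\omega)=1+|\omega|+\lceil\log_2(1/w(x))\rceil\le3\beta.\]
A history of price $\pi$ has at most $\pi$ blocks in its territory, and weight at least $2^{-7\pi}$. By \eqref{eq:load}, a given block lies in the territory of at most $5\cdot2^{7\pi}$ histories of price $\pi$.

Join two histories when their territories intersect, and call a connected set of histories a \emph{cluster}. Consider the clusters of total price at most $j$ in which some territory contains $z$. Let $\cF(z,j)$ consist of their sets of starting marks, together with all subsets of these sets.

\emph{Size.} Such a cluster can be encoded as follows. Begin a queue with the block of $z$. For each block in the queue, list the members not yet listed whose territory contains it, write a terminating bit $0$, and append their new blocks to the queue. A member of price $\pi$ is written as $\pi$ ones, a zero, and an index of $7\pi+3$ bits. This takes at most $12\pi$ bits.

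At most $j$ blocks are queued, so the encoding is self-delimiting and has at most $13j$ bits. A cluster has at most $j$ members, so $|\cF(z,j)|\le2^{14j}$. Since $j\le9\beta$, decoding all strings produces the families in time $N^{O(1)}$.

\emph{Covering.} Let $A,X,z$ be as in Lemma \ref{lem:cover}, and process the marks $x\in X$ in any order. Let $\omega_x$ be the truthful history from $x$, stopped as soon as one of the following occurs: its territory meets that of an earlier $\omega_{x'}$, its length is $\beta$, or the procedure halts.

For nonempty $\omega_x$, let $U_x^-$ be its territory before the last answer. These sets are pairwise disjoint. By Lemma \ref{lem:explore},
\[\sum_{x\in X}|\omega_x|\le|X|+2\sum_x\ch(U_x^-)\le|X|+2(n_A+b).\]
By Lemma \ref{lem:balance}, the total price $\Gamma$ of these histories is at most $Cf$. If they form one cluster and $\Gamma\le9\beta$, then (a) holds with $j=\Gamma$.

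Otherwise, every connected component of $\{\omega_x:x\in X\}$ has total price at least $\beta$. This is clear if there is one component. If there are several, no territory contains $A$, since it would then meet all the others. By Lemma \ref{lem:explore}, none of the procedures halted. The earliest member of each component was therefore stopped at length $\beta$.

Take a component of total price $\Gamma'\ge\beta$, and a depth-first tour of a rooted spanning tree of it. Count the price of a member at each visit that is its first or its last. The total counted is at most $2\Gamma'$. Cut the tour into consecutive segments, closing each as soon as its count reaches $3\beta$. Every segment has count at most $6\beta$, and there are at most $1+2\Gamma'/(3\beta)\le2\Gamma'/\beta$ segments.

The members visited by a segment form a subtree. For each of them except the one nearest the root, the segment traverses the edge to its parent, and so contains its first or last visit. The segment thus gives a cluster of total price at most $9\beta$.

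Hence $X$ is covered by at most $2\Gamma/\beta$ members of $\cF$. Passing to subsets makes them disjoint, which proves (b). \qed

\section{Proofs of Lemmas \ref{lem:size} and \ref{lem:key}}

\begin{proof}[Proof of Lemma \ref{lem:size}]
There are fewer than $2p$ intervals $I$. Each gives at most $p2^q(4S+1)\le10p^3$ tokens and at most $20p^3$ marks, with weights at least $1/(4p^2)$. So $N=20p^3$ is admissible, and Lemma \ref{lem:cover} produces $p^{O(1)}$ atoms in polynomial time.

Every code length is at most $C\log p\le CK$, so $1/S\le\cost(\bd)\le C$. The greedy procedure therefore selects at most $S$ atoms, of total cost at most $C$. This bounds the running time and the dimension.

The vector $\chi_Y$ has at most $4|Y|$ jumps, and $\bb^I$ has the same jumps as $\ba$. The selected sets $Y$ have total size at most $CS$, which proves the claim about jumps.

It remains to count the subspaces. We have
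\[\sum_I\min\Big(1,\frac{S|I|}p\Big)^2\le\sum_{l\ge0}\frac p{2^l}\min\Big(1,\frac{S2^l}p\Big)^2\le4S.\]
For a large absolute constant $C'$, the two kinds of code length in \eqref{eq:codelength} thus give
\[\sum_{\bd}e^{-C'\ell(\bd)}\le4S\sum_{j\ge1}2\cdot2^{14j}e^{-C'j}+p^{O(1)}p^{-C'}\le5S.\]
The selected atoms have total code length at most $CK$. The number of such sets of atoms is at most
\[e^{C'CK}\prod_{\bd}\big(1+e^{-C'\ell(\bd)}\big)\le e^{C'CK+5S}\le e^{C_0K}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\bh=\bt-\ba$. For a piece $P$ of $\bt$, set
\[\varepsilon_P=\sum_{v\in P}h_v^2,\qquad f_P=1+|\partial_GP|+\frac{S\varepsilon_P}{r^2},\qquad\gamma_P=\frac{f_P}S+\frac1K\log_+\frac p{S|P|}.\]
There are at most $S+1$ pieces, so $\sum_Pf_P\le5S$ and $\sum_P\gamma_P\le6$. Fix $P$, and let $\rho$ be the number of maximal intervals of $T$ that form $P$. Then $\rho\le|P|$, and $\rho\le1+|\partial_GP|$ by \eqref{eq:dfs}.

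\emph{Choice of $I$.} Let $2^l$ be the largest power of two not exceeding $\max(1,|P|/(4\rho))$. The dyadic intervals of this length inside $P$ cover all but at most $2(2^l-1)\rho\le|P|/2$ of its vertices. Among them, let $I$ minimize $\sum_{v\in I}h_v^2$, and let $\lambda$ be the mean of $\bh$ on $I$. Then
\begin{equation}\label{eq:seed}
\frac{|P|}{8\rho}\le|I|\le\frac{|P|}\rho,\qquad\lambda^2|P|\le2\varepsilon_P.
\end{equation}
Since $\bt$ is constant on $P$, we have $h_v=\lambda+b^I_v$ for $v\in P$. Hence $|b^I_v|\le2r$ on $P$, and $\sum_{v\in P}(b^I_v)^2\le6\varepsilon_P$. The cap $4S$ in \eqref{eq:phi} therefore has no effect on $P$. Rounding adds at most $2^{-q}\le1/|I|$ per vertex. Writing $\phi_I(P)=\sum_{v\in P}\phi_I(v)$, we get
\begin{equation}\label{eq:phibounds}
\phi_I(v)\ge\max\Big(\frac1{|I|},\frac{S(b^I_v)^2}{r^2}\Big)\ \text{ for }v\in P,\qquad
\phi_I(P)\le\frac{2|P|}{|I|}+\frac{6S\varepsilon_P}{r^2}\le16f_P.
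\end{equation}

\emph{Decomposition into levels.} The tokens of $P$ form $\rho$ runs. Partition them into the maximal marks they contain, and let $X_i$ be the set of those of level $i$. Then $|X_0|\le\phi_I(P)$, and $|X_i|\le2\rho$ for $i\ge1$. In all cases $|X_i|\le16f_P\le80S$. The total weight of all marks located in $P$ is
\[w(P)\le\sum_{i\ge0}4^{-i}\big(2^i\phi_I(P)+\rho\big)\le Cf_P.\]

Apply Lemma \ref{lem:cover} with $A=P$, $X=X_i\cup\{z_I\}$ and $z=z_I$. Here $f\le C(1+i)f_P$. Since the families are closed under subsets, we obtain a partition $\mathcal Y_i$ of $X_i$ into nonempty sets that are assigned code lengths in \eqref{eq:codelength}. We use the first kind of code length in case (a), and the second kind in case (b). By \eqref{eq:seed}, their sum is at most
\[Cf+\log_+\frac p{S|I|}\le Cf+\log(8\rho)+\log_+\frac p{S|P|}.\]
Write $\cost(Y)$ for the corresponding cost. As $K\ge S$,
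\begin{equation}\label{eq:levelcost}
\sum_{Y\in\mathcal Y_i}\cost(Y)\le C(1+i)\gamma_P.
\end{equation}
The vectors $\chi_Y$ over all levels sum to the indicator $\one_P$ of $P$. Hence
\begin{equation}\label{eq:pieceexp}
\bh\odot\one_P=\sum_{i=0}^q\sum_{Y\in\mathcal Y_i}\big(\lambda\chi_Y+\bb^I\odot\chi_Y\big),
\end{equation}
and each nonzero term is a multiple of an atom.

\emph{Norms.} For $Y\in\mathcal Y_i$, counting tokens gives $\sum_v\phi_I(v)\chi_Y(v)=2^{-i}|Y|$. Also $\chi_Y(v)^2\le\chi_Y(v)$. By \eqref{eq:phibounds},
\[\sum_{Y\in\mathcal Y_i}\|\bb^I\odot\chi_Y\|_2^2\le\frac{r^2}S2^{-i}|X_i|\le16\cdot2^{-i}r^2\gamma_P.\]
The sum $\sum_{Y\in\mathcal Y_i}\|\lambda\chi_Y\|_2^2$ is at most $\lambda^2|P|$ for $i=0$, and at most $\lambda^2|I|2^{-i}\cdot2\rho$ for $i\ge1$. By \eqref{eq:seed}, both bounds are at most $4\cdot2^{-i}\varepsilon_P\le4\cdot2^{-i}r^2\gamma_P$.

By \eqref{eq:levelcost} and Cauchy--Schwarz, level $i$ of \eqref{eq:pieceexp} contributes at most $C\sqrt{(1+i)2^{-i}}\,r\gamma_P$ to the weighted sum in \eqref{eq:rep}. Summing over $i$ and $P$ proves \eqref{eq:rep}.

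\emph{The greedy bound.} Let $\bd_j$ be the $j$th selected atom, $W_j$ the span of the first $j$, and $\eta_j$ the maximum of \eqref{eq:greedy} at $W_{j-1}$. Since $\bd_j$ is a unit vector,
\[\|\bP_{W_j}\bg\|_2^2-\|\bP_{W_{j-1}}\bg\|_2^2\ge\eta_j^2\cost(\bd_j).\]
The procedure stops when the costs sum to at least $1$, or when some $\eta_j$ is zero. In either case $\eta_j\le\|\bP_{W(\bg)}\bg\|_2$ for some $j$. For this $j$, \eqref{eq:rep} gives
\[|\langle\bg,\bh\rangle|\le|\langle\bP_{W_{j-1}}\bg,\bh\rangle|+\eta_j\sum_{\bd}\sqrt{\cost(\bd)}\,|\xi_{\bd}|\le(1+C)\,r\,\|\bP_{W(\bg)}\bg\|_2.\qedhere\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), note that $\bu_1=\bv_1$, so all $\bu_j$ and $\bv_j$ lie in $\cB(\ba,r)$. Let $\Delta_j=\cL(\bu_j)-\cL(\bt^*)$ and $\bg=\nabla\cL(\bu_{j-1})$. By \eqref{eq:head},
\[\langle\bg,\bv_j-\ba\rangle=-C_0r\|\bP_{W(\bg)}\bg\|_2\le\langle\bg,\bt^*-\ba\rangle.\]
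With convexity, this gives $\langle\bg,\bv_j-\bu_{j-1}\rangle\le\langle\bg,\bt^*-\bu_{j-1}\rangle\le-\Delta_{j-1}$. Applying \eqref{eq:rss} with $\gamma=2/(j+1)$,
\[\Delta_j\le\frac{j-1}{j+1}\Delta_{j-1}+\frac{8LC_0^2r^2}{(j+1)^2}.\]
Multiply by $j(j+1)$ and sum over $j$ to obtain
\[\Delta_m\le\frac{8LC_0^2r^2}{m+1}<\frac{\alpha r^2}{64}.\]

Let $\bg^*=\nabla\cL(\bt^*)$. The local gradient bound gives $|\langle\bg^*,\bu_m-\ba\rangle|\le C_0r\Phi$. Together with \eqref{eq:head}, it also gives $|\langle\bg^*,\bt^*-\ba\rangle|\le C_0r\Phi$. Since $r\ge\Lambda$,
\[\cE(\bu_m,\bt^*)\le\Delta_m+2C_0r\Phi<\frac{\alpha r^2}{32}.\]
By \eqref{eq:rsc}, this forces $\|\bu_m-\bt^*\|_2<r/4$. By \eqref{eq:dfs}, $\bt^*$ has at most $2S$ jumps, so $\|\ba^+-\bu_m\|_2\le\|\bt^*-\bu_m\|_2$. The triangle inequality proves (a). Part (b) follows by induction, because $r_t\ge r_{t-1}/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
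By \eqref{eq:Kcompare}, $K\ge K^*$, so $\bt^*\in\Theta(S,K)$. For any anchor and radius, Lemma \ref{lem:size} shows that the points of $\cB(\ba,r)$ have at most $(mC_0+2)S\le C\kappa s^*$ jumps. The same bound holds for $\bt^*$. As $\cB(\ba,r)$ has diameter at most $2C_0r$, cRSC and cRSS imply \eqref{eq:rsc} and \eqref{eq:rss}. By Lemma \ref{lem:size} again, $\Phi(C_0s^*)$ is a local gradient bound. Theorem \ref{thm:main}(b) applies.
\end{proof}

\section{Proofs for the local conditions and the examples}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Choose a $1/2$-net of the unit sphere of each nonzero $W\in\cW(\ba,r)$. By Lemma \ref{lem:size}, these nets can be taken to have at most $5^Se^{C_0K}$ points in total. The norm $\|\bP_W\nabla\cL(\bt^*)\|_2$ is at most twice the largest value of $|\bz^\top\nabla\cL(\bt^*)|$ on the net of $W$. Hence
\[\mathbb P\Big(\max_W\|\bP_W\nabla\cL(\bt^*)\|_2>t\Big)\le2\cdot5^Se^{C_0K}e^{-nt^2/(8\sigma^2)}.\]
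The claim follows because $1\le S\le K$.
\end{proof}

We use the matrix deviation inequality of \cite{LMPV}. Let $\mathbf A\in\R^{n\times p}$ have independent isotropic rows of subgaussian norm at most $\sqrt D$. Let $\mathcal T\subset\R^p$ be bounded and symmetric, and let $\bg\sim\mathcal N(0,\mathbf I)$. Then with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:mdi}
\sup_{\bz\in\mathcal T}\big|\|\mathbf A\bz\|_2-\sqrt n\|\bz\|_2\big|\le CD\Big(\E\sup_{\bz\in\mathcal T}\langle\bg,\bz\rangle+t\sup_{\bz\in\mathcal T}\|\bz\|_2\Big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:design}]
For (a), write $\cH=\cH(\ba,r)$, and let $\bX$ have rows $\bx_i^\top$. The net argument above gives $\E\sup_{\bz\in\cH}\langle\bg,\bS^{1/2}\bz\rangle\le C\sqrt{\lambda_1K}$. Apply \eqref{eq:mdi} to $\mathbf A=\bX\bS^{-1/2}$ and $\mathcal T=\bS^{1/2}\conv\cH$. Since $n\ge C\kappa_\Sigma(K+\zeta)$, with probability at least $1-e^{-\zeta}/2$,
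\begin{equation}\label{eq:dev}
\big|n^{-1/2}\|\bX\bz\|_2-\|\bS^{1/2}\bz\|_2\big|\le\frac{\sqrt{\lambda_p}}{16C_0}\qquad\text{for all }\bz\in\conv\cH.
\end{equation}
On this event, $n^{-1/2}\|\bX\bz\|_2\le2\sqrt{\lambda_1}$ on $\conv\cH$.

The set $\conv\cH$ is compact and symmetric. By \eqref{eq:head} and the separation theorem, $\bt^*-\ba\in C_0r\conv\cH$. So for $\bu,\bv\in\cB(\ba,r)$, both $\bu-\bt^*$ and $\bv-\bu$ lie in $2C_0r\conv\cH$. When $\|\bu-\bt^*\|_2\ge r/4$, \eqref{eq:dev} gives
\[n^{-1/2}\|\bX(\bu-\bt^*)\|_2\ge\sqrt{\lambda_p}\big(\|\bu-\bt^*\|_2-r/8\big)\ge\tfrac12\sqrt{\lambda_p}\,\|\bu-\bt^*\|_2.\]
Also $n^{-1/2}\|\bX(\bv-\bu)\|_2\le4C_0r\sqrt{\lambda_1}$. By \eqref{eq:link},
\[\frac{\alpha_\psi}{2n}\|\bX(\bu'-\bu)\|_2^2\le\cE(\bu',\bu)\le\frac{L_\psi}{2n}\|\bX(\bu'-\bu)\|_2^2\qquad\text{for all }\bu,\bu'.\]
Thus \eqref{eq:rsc} and \eqref{eq:rss} hold.

Condition on a design satisfying \eqref{eq:dev}. For $\bz\in\cH$, the variable $\bz^\top\nabla\cL(\bt^*)=-\frac1n\sum_ie_i\bx_i^\top\bz$ is $4\sigma^2\lambda_1/n$-subgaussian. By Lemma \ref{lem:noise}, with conditional probability at least $1-e^{-\zeta}/2$, the loss has the local gradient bound $C\sigma\sqrt{\lambda_1(K+\zeta)/n}$. This is at most $\alpha r/(128C_0)$ when $n\ge C\kappa_\Sigma(K+\zeta)\bar r^2/r^2$.

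For (b), replace $\cH$ by the set of all vectors in the unit ball with at most $C_0S$ jumps. This set contains every $\cH(\ba,r)$. It is a union of the unit balls of at most $e^{C\bar K}$ subspaces of dimension at most $C_0S+1$. The same proof applies with $\bar K$ in place of $K$.
\end{proof}

The sample size $K\log\log(3p)$ requires us to reuse batches of data. We make this possible by rounding the anchor, so that it retains little information about them. The use of shifted grids is inspired by reproducible learning \cite{ILPS}.

\begin{lemma}\label{lem:round}
For each $r>0$ there is a polynomial-time map from anchors to anchors with the following property. For each $\bt^*\in\Theta(S,K)$, the anchors within distance $r$ of $\bt^*$ have at most $e^{CK}$ distinct images, all within distance $Cq^2r$ of $\bt^*$.
\end{lemma}

\begin{proof}
Pad vectors with zeros to length $2^q$, and expand them in the orthonormal Haar basis. An anchor $\ba$ has at most $(2S+1)q+1\le4Sq$ nonzero coefficients. Put $\epsilon=r\sqrt{q/S}$ and $\Delta=5(q+1)\epsilon$, and consider the grids $5l\epsilon+\Delta\mathbb Z$ for $l=1,\ldots,q$. Their closed $2\epsilon$-neighborhoods are disjoint and do not contain $0$. We may therefore choose $l$ so that at most $4S$ coefficients of $\ba$ lie within $2\epsilon$ of the $l$th grid.

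This grid divides $\R$ into half-open cells. Replace each coefficient by the unique multiple of $\Delta$ in its cell. Zeros are unchanged, so the vector moves by at most $\Delta\sqrt{4Sq}=10q(q+1)r$. Drop the padding and project onto the vectors with at most $2S$ jumps. The projection at most doubles the distance to $\bt^*$, which gives the distance bound.

Call an index \emph{exceptional} if the coefficients of $\ba$ and $\bt^*$ differ there by more than $\epsilon$. There are at most $r^2/\epsilon^2=S/q$ such indices. Hence at most $5S$ coefficients of $\bt^*$ lie within $\epsilon$ of the chosen grid. Their indices, which we call \emph{borderline}, are determined by $\bt^*$ and $l$.

At a non-exceptional index, the coefficient of $\ba$ has at most two possible cells if the index is borderline, and one otherwise. At an exceptional index it has at most $2r/\Delta+2\le2^{q+1}$ possible cells. The number of images is therefore at most $q\,2^{5S}(1+2^{2q+1})^{S/q}\le e^{CK}$.
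\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Constants in this proof may depend on $D$ and $\nu$.

\emph{First phase.} Using the first half of the sample, we reduce the error from $2^{\tau_0}\bar r$ to $\bar r$, with failure probability at most $\tau_0e^{-\nu K}$. There is nothing to do if $\tau_0=0$.

If $n\ge C_1\kappa_\Sigma\bar K$, run $\tau_0$ stages with the same loss and radii $2^{\tau_0}\bar r,\ldots,2\bar r$. Since $K\le4\bar K$, Proposition \ref{prop:design}(b) applies with $\zeta=\nu K$, and Theorem \ref{thm:main}(a) gives the claim.

Otherwise $n\ge C_1\kappa_\Sigma K\log\log(3p)$. Choose $J'=O(\log\log(3p))$ so that $2^{J'-1}$ exceeds the factor $Cq^2$ in Lemma \ref{lem:round}. Divide the first half into $J'$ batches, each of size at least a large multiple of $\kappa_\Sigma K$. To halve an error bound $r\ge2\bar r$, apply the map of Lemma \ref{lem:round}. Then run $J'$ stages with radii $2^{J'-1}r,\ldots,r$, using the $j$th batch in the $j$th stage.

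Fix one possible value of the rounded anchor, and consider the run started from it. In this run, each anchor is independent of the batch used next. By Proposition \ref{prop:design}(a) and Theorem \ref{thm:main}(a), the run ends with error at most $r/2$, except with probability $J'e^{-\zeta}$. Take $\zeta$ to be a large multiple of $K$. With probability at least $1-e^{-\nu K}$, the runs from all $e^{CK}$ possible values then succeed simultaneously. A union bound over $r=2^{\tau_0}\bar r,\ldots,2\bar r$ gives the claim.

\emph{Second phase.} For $j=0,\ldots,J-1$, run a stage with radius $2^{-j}\bar r$ on a fresh batch of size
\[\big\lceil C\kappa_\Sigma(K+\zeta_j)4^j\big\rceil,\qquad\zeta_j=\nu K+J-j.\]
These sizes sum to at most $C'\kappa_\Sigma K4^J$. Let $J\ge0$ be the largest integer for which this bound is at most $n/2$. It exists when $C_1$ is large.

Apply Proposition \ref{prop:design}(a) conditionally on the earlier batches. Given that the first phase succeeds, all stages succeed except with probability $\sum_je^{-\zeta_j}\le e^{-\nu K}$. The final squared error is then at most
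\[4^{-J}\bar r^2\le\frac{8C'\kappa_\Sigma K\bar r^2}n=8C'\,\frac{\sigma^2\lambda_1}{\alpha_\psi^2\lambda_p^2}\cdot\frac Kn.\qedhere\]
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}

Let $A_0$ and $Q$ be disjoint vertex sets with $|Q|=M$, and let $1\le j\le M/4$. By the Varshamov--Gilbert bound for sets of fixed size \cite[Lemma 4.10]{Mas}, there are at least $\exp(cj\log(M/j))$ sets $B\subseteq Q$ of size $j$ with pairwise symmetric differences of size at least $j/2$.

The vectors $\eta\one_{A_0\cup B}$ have pairwise squared distances between $\eta^2j/2$ and $2\eta^2j$. The Kullback--Leibler divergences between the corresponding data distributions are at most $n\eta^2j/\sigma^2$. Take $\eta^2=c'\sigma^2\log(M/j)/n$ with $c'$ small. When $j\log(M/j)$ exceeds an absolute constant, Fano's inequality shows that for one of these vectors,
\begin{equation}\label{eq:fano}
\|\widehat\bt-\bt^*\|_2^2\ge c\,\frac{\sigma^2}n\,j\log\frac Mj
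\end{equation}
with probability at least $1/2$. We use two choices of $(A_0,Q,j)$. In both, the conditions on $j$ and $M$ hold when the constant in $Ck\le S$ is large.

\emph{Isolated vertices.} Let $A_0=\emptyset$ and $j=k-1$, and let $Q$ consist of the vertices with both coordinates even. Then $M\ge p/9$. The complement of any $B\subseteq Q$ is connected, so each vector has $k$ pieces and at most $4k\le S$ boundary edges. Since $M/j\ge p/S$, the bound \eqref{eq:fano} is at least $c\sigma^2k\log(p/S)/n$.

\emph{A comb.} Let $h=\lfloor\sqrt S/5\rfloor$. Let $A_0$ consist of rows $1,\ldots,3h$ of the first column, together with rows $1,4,\ldots,3h-2$ of columns $2,\ldots,h+1$. Let $Q$ consist of rows $2,5,\ldots,3h-1$ of columns $2,\ldots,h+1$, and let $j=\lfloor h^2/4\rfloor$.

Each set $A_0\cup B$ is connected. Its complement is connected through rows $3,6,\ldots,3h$ and column $h+2$. Each vector thus has two pieces and at most $4(3h+2h^2)\le S$ boundary edges. The bound \eqref{eq:fano} is at least $c\sigma^2S/n$.

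The larger of the two bounds proves the proposition. \qed

\end{document}
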